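\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\rhoa{\rho_\alpha}

\begin{document}

\title{A Short Proof of the Miss Probability Asymptotics\\
for Random Replacement with Zipf Exponent $\alpha>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a cache of size $C$ that evicts objects at random and receives independent requests with Zipf probabilities $A/r^\alpha$, $r\ge1$, where $\alpha>1$. Gallo, Kauffmann, Muscariello, Simonian and Tanguy proved that its stationary miss probability is asymptotic to $A\rhoa C^{1-\alpha}$, with an explicit constant $\rhoa$. Their proof uses complex asymptotics of a generating function and a local limit theorem.

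We give a short, self-contained proof that compares a cache of size $C$ with a cache of size $C+1$. It consists of a bijection, a coupling and the comparison of a sum with an integral, and it yields two-sided bounds for every cache size. The same inequalities give the per-object miss probabilities uniformly in the rank, and cover distributions that are only asymptotically Zipf. They also apply to a line of caches, under the assumption that every cache receives independent requests.
\end{abstract}

\noindent\textbf{Keywords:} Random replacement, miss probability, Zipf distribution, coupling.

\section{Introduction}

Dimensioning a cache requires knowing how fast its miss probability decreases when memory is added. The answer depends on the popularity of the objects and on the rule that selects the object to evict. The Random (RND) rule, which evicts a uniformly chosen object, is attractive at high speed because a hit requires no bookkeeping.

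Under the Independent Reference Model (IRM), the stationary miss probability $M(C)$ of a RND cache of size $C$ has an exact expression \cite{Gelenbe}. This expression is a ratio of sums over all cache contents, and its decay in $C$ is not apparent. For the Zipf distribution $q_r=A/r^\alpha$, $r\geq1$, with $\alpha>1$, the central result of Gallo et al.\ \cite[Proposition 3.9]{Gallo} is that, as $C\to\infty$,
\begin{equation}
M(C)\sim\frac{A\rhoa}{C^{\alpha-1}},
\qquad
\rhoa=\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha}.
\label{main}
\end{equation}

This paper gives an elementary proof of (\ref{main}). The probabilities of finding a given object in caches of sizes $C$ and $C+1$ satisfy a linear relation, and the second is at least the first. These two facts place an explicit quantity between them. Summing over objects, Proposition~\ref{MAIN} obtains bounds on $M(C)$ that imply (\ref{main}) with relative error $O(1/C)$. Corollaries~\ref{PEROBJ} and~\ref{TAIL} recover the two complements given in \cite{Gallo}: the per-object estimate (Proposition 3.10 there) and the extension to $q_r\sim A/r^\alpha$ (Remark 3.1 there).

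Only two textbook facts are used without proof. The first is that an irreducible aperiodic Markov chain on a countable set, if it has a stationary distribution, converges to it from any initial state. The second is Euler's integral
\begin{equation}
\int_0^\infty\frac{\mathrm{d}x}{1+x^\alpha}
=\frac{\pi/\alpha}{\sin(\pi/\alpha)}=\rhoa^{1/\alpha},
\qquad\alpha>1.
\label{euler}
\end{equation}

Section~\ref{sec:related} discusses earlier work and the origin of each ingredient. Section~\ref{sec:single} contains the whole proof. Section~\ref{sec:network} is an application to the approximate model of a line of caches used in \cite{Gallo}; it corrects the formula stated there when cache sizes are comparable. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The stationary distribution of a RND cache is due to Gelenbe \cite{Gelenbe}, who also showed that it coincides with that of a First-In-First-Out (FIFO) cache. The only earlier proof of (\ref{main}) that we know is the one in \cite{Gallo}, which estimates the normalizing constant $G(C)$ of this distribution. It applies the Euler--Maclaurin formula twice, to expand an infinite product in the complex plane and to locate a saddle point. It then checks the hypotheses of a local limit theorem of Chaganty and Sethuraman, and divides the estimates for $G(C+1)$ and $G(C)$. We never estimate $G(C)$, so none of these steps is needed.

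Approximations of RND and FIFO hit probabilities by expressions of the type $q_r\tau/(1+q_r\tau)$ go back to Dan and Towsley \cite{Dan}; see also \cite{Fricker,Garetto}. Limit results in other regimes include the fluid limit of \cite{Tsukada} and the analysis in \cite{Casale} of a cache whose size is proportional to the number of objects.

Our lemmas have known counterparts for finitely many objects. In statistics, Gelenbe's distribution is called conditional Poisson sampling, and Lemma~\ref{REC} is a standard recursion for its inclusion probabilities \cite{Chen,Tille}. Its summed form is \cite[Lemma 3.1]{Gallo}. The monotonicity in Lemma~\ref{MONO} is also known there \cite[Lemma 5]{Ruetz}. We prove it with an idea of Mattson et al.\ \cite{Mattson}, namely that RND caches of different sizes can be run with nested contents. Finally, inequality (\ref{key}) is a form of Darroch's theorem \cite{Darroch} that the mode and mean of a sum of independent Bernoulli variables differ by at most one. Pitman \cite{Pitman} explains how that theorem bounds ratios of consecutive coefficients of real-rooted polynomials.

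We rely on none of these results. Our contribution is to observe that (\ref{key}) follows in one line from the recursion and the nesting, directly for infinitely many objects, and that it suffices for (\ref{main}).

\section{Single cache model}
\label{sec:single}

We first prove an inequality for arbitrary positive popularities, and then specialize it to the Zipf distribution.

\subsection{Basic results}

Requests are independent, and each one is for object $r\geq1$ with probability $q_r>0$. The cache holds a set of $C\geq1$ objects. A request for an object outside this set is a \emph{miss}, and the requested object then replaces a uniformly chosen cached object. For a finite set $s$ of objects, write
\[
q(s)=\prod_{j\in s}q_j,
\qquad\text{and let}\qquad
G(C)=\sum_{|s|=C}q(s)\in(0,1].
\]

The cache content is a Markov chain. It is irreducible, since objects can be exchanged one at a time, and aperiodic, since a hit leaves it unchanged. A cached object $j$ is replaced by an uncached object $r$ with probability $q_r/C$, and the reverse move has probability $q_j/C$. Hence the distribution $q(s)/G(C)$ satisfies detailed balance, and the chain converges to it.

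Let $h_r(C)$ be the stationary probability that object $r$ is cached. The per-object and average miss probabilities are
\[
M_r(C)=1-h_r(C),\qquad M(C)=\sum_{r\geq1}q_rM_r(C).
\]
Since the cache always holds $C$ objects, $\sum_r h_r(C)=C$. We set
\[
\tau_C=\frac{G(C)}{G(C+1)},
\qquad
g(z)=\sum_{r\geq1}\frac{q_rz}{1+q_rz}\quad(z>0).
\]

\begin{lemma}
\label{REC}
For all $r,C\geq1$,
\begin{equation}
h_r(C+1)=q_r\tau_C\bigl(1-h_r(C)\bigr),
\qquad
M(C)=\frac{C+1}{\tau_C}.
\label{rec}
\end{equation}
\end{lemma}

\begin{proof}
Adding $r$ is a bijection from the sets of size $C$ that omit $r$ to the sets of size $C+1$ that contain $r$, and it multiplies $q(s)$ by $q_r$. Thus $G(C+1)h_r(C+1)=q_rG(C)(1-h_r(C))$, which is the first identity. Summing that identity over $r$ gives the second.
\end{proof}

\begin{lemma}
\label{MONO}
For all $r,C\geq1$, we have $h_r(C)\leq h_r(C+1)$.
\end{lemma}

\begin{proof}
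Send the same requests to two caches of sizes $C$ and $C+1$, where the large cache initially holds the content of the small one and one extra object. The small cache runs RND. Whenever the large cache misses, so does the small one. The large cache then evicts its extra object with probability $1/(C+1)$, and otherwise evicts the same object as the small cache. Each of its $C+1$ objects is evicted with probability $1/(C+1)$, so it also runs RND.

Both choices keep the small content inside the large one. So does a miss of the small cache alone, which brings in an object that the large cache already holds. At all times, therefore, object $r$ is in the large cache whenever it is in the small one. Take probabilities and let time tend to infinity.
\end{proof}

\begin{lemma}
\label{KEY}
For all $r,C\geq1$,
\begin{equation}
h_r(C)\leq\frac{q_r\tau_C}{1+q_r\tau_C}\leq h_r(C+1),
\label{sandwich}
\end{equation}
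and consequently
\begin{equation}
C\leq g(\tau_C)\leq C+1.
\label{key}
\end{equation}
\end{lemma}

\begin{proof}
With $x=q_r\tau_C$, the first identity in (\ref{rec}) reads
\[
\frac{x}{1+x}=\frac{x\,h_r(C)+h_r(C+1)}{1+x}.
\]
This is a weighted average of $h_r(C)$ and $h_r(C+1)$, so Lemma~\ref{MONO} gives (\ref{sandwich}). Summing over $r$ gives (\ref{key}).
\end{proof}

\subsection{Large cache approximation}

The main result now follows by comparing $g$ with an integral.

\begin{prop}
\label{MAIN}
Let $q_r=A/r^\alpha$, $r\geq1$, with $\alpha>1$ and $A=1/\zeta(\alpha)$. For every $C\geq1$,
\begin{equation}
A\rhoa\,\frac{C+1}{(C+2)^\alpha}\;\leq\;M(C)\;\leq\;A\rhoa\,\frac{C+1}{C^\alpha}.
\label{bounds}
\end{equation}
In particular, $M(C)\sim A\rhoa C^{1-\alpha}=\rhoa Cq_C$ as $C\to\infty$. Moreover, $\rhoa\to1$ as $\alpha\to\infty$, and $\rhoa\sim1/(\alpha-1)$ as $\alpha\downarrow1$.
\end{prop}

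\begin{proof}
For $B>0$, the function $x\mapsto B/(B+x^\alpha)$ equals $1$ at $0$ and decreases on $[0,\infty)$. By (\ref{euler}), its integral is $(\rhoa B)^{1/\alpha}$. Hence
\begin{equation}
(\rhoa B)^{1/\alpha}-1\leq\sum_{r\geq1}\frac{B}{B+r^\alpha}\leq(\rhoa B)^{1/\alpha}.
\label{integral}
\end{equation}
For $B=A\tau_C$ the sum is $g(\tau_C)$, which lies in $[C,C+1]$ by (\ref{key}). Therefore
\begin{equation}
C^\alpha\leq A\rhoa\tau_C\leq(C+2)^\alpha,
\label{tau}
\end{equation}
and (\ref{bounds}) follows from $M(C)=(C+1)/\tau_C$.

The limits of $\rhoa$ come from its definition. As $\alpha\to\infty$, we have $\log\rhoa=\alpha\log(1+O(\alpha^{-2}))\to0$. As $\alpha\downarrow1$, we have $\sin(\pi/\alpha)\sim\pi(\alpha-1)/\alpha$, so $\rhoa\sim(\alpha-1)^{-\alpha}\sim1/(\alpha-1)$.
\end{proof}

This completes the proof of (\ref{main}). Its two complements follow from the same inequalities.

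\begin{corol}
\label{PEROBJ}
Under the assumptions of Proposition~\ref{MAIN}, for all $r\geq1$ and $C\geq2$,
\[
\frac{\rhoa r^\alpha}{\rhoa r^\alpha+(C+2)^\alpha}
\leq M_r(C)\leq
\frac{\rhoa r^\alpha}{\rhoa r^\alpha+(C-1)^\alpha}.
\]
In particular, $M_r(C)\sim\rhoa r^\alpha/(\rhoa r^\alpha+C^\alpha)$ as $C\to\infty$, uniformly in $r$.
\end{corol}

\begin{proof}
Inequality (\ref{sandwich}), used at sizes $C$ and $C-1$, gives
\begin{equation}
\frac1{1+q_r\tau_C}\leq M_r(C)\leq\frac1{1+q_r\tau_{C-1}}.
\label{perobj}
\end{equation}
Inserting (\ref{tau}) yields the bounds. The ratio of $M_r(C)$ to its stated equivalent thus lies between $(C/(C+2))^\alpha$ and $(C/(C-1))^\alpha$ for every $r$.
\end{proof}

\begin{corol}
\label{TAIL}
Estimate (\ref{main}) holds for any positive popularity distribution such that $q_r\sim A/r^\alpha$ as $r\to\infty$, with $A>0$ and $\alpha>1$.
\end{corol}

\begin{proof}
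Given $\varepsilon\in(0,1)$, choose $n$ such that $|q_rr^\alpha-A|\leq\varepsilon A$ for $r>n$. The function $x/(1+x)$ is increasing with values in $[0,1]$ for $x\geq0$, so (\ref{integral}) with $B=(1\pm\varepsilon)Az$ gives
\[
\bigl((1-\varepsilon)A\rhoa z\bigr)^{1/\alpha}-n-1
\leq g(z)\leq
\bigl((1+\varepsilon)A\rhoa z\bigr)^{1/\alpha}+n.
\]
Take $z=\tau_C$ and use (\ref{key}). Letting $C\to\infty$ and then $\varepsilon\to0$ shows that $A\rhoa\tau_C\sim C^\alpha$, and (\ref{rec}) concludes the proof.
\end{proof}

\begin{remark}
As in \cite{Gallo}, these results also hold for FIFO. Give each ordered cache content $(j_1,\dots,j_C)$, listed from oldest to newest, the weight $q(s)$ of its underlying set $s$. This state is entered from $(r,j_1,\dots,j_{C-1})$, $r\notin s$, upon a request for $j_C$. Its inflow and outflow therefore both equal $q(s)\sum_{r\notin s}q_r$. The chain is irreducible, since one can request $C$ fresh objects and then any target list. The stationary distribution of the cached set is thus again $q(s)/G(C)$.
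\end{remark}

\section{In-network cache model}
\label{sec:network}

Inequalities (\ref{key}) and (\ref{perobj}) hold for every positive popularity distribution, including one that varies with the cache sizes. This makes them suitable for a line of RND caches of sizes $C_1,\dots,C_K$, in which each cache receives the misses of the previous one.

Let $m_r(\ell)$ be the product of the miss probabilities of object $r$ at caches $1,\dots,\ell$, with $m_r(0)=1$. We adopt the modelling assumption of \cite{Gallo}:
\begin{itemize}
\item[\textbf{(H)}] cache $\ell$ behaves as a single cache with IRM input, whose popularities are proportional to $q_rm_r(\ell-1)$.
\end{itemize}
This assumption ignores correlations between misses. The next statement concerns the model it defines, and not the exact network.

\begin{prop}
\label{LINE}
Assume \textbf{(H)} and $q_r=A/r^\alpha$ with $\alpha>1$. Let $D_1=C_1$ and, for $\ell\geq2$, let $D_\ell>D_{\ell-1}$ be the unique solution of
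\begin{equation}
D_\ell-D_{\ell-1}^\alpha D_\ell^{1-\alpha}=C_\ell.
\label{D}
\end{equation}
For fixed $\ell$, as $\min(C_1,\dots,C_\ell)\to\infty$,
\[
m_r(\ell)\sim\frac{\rhoa r^\alpha}{\rhoa r^\alpha+D_\ell^\alpha}
\qquad\text{uniformly in }r.
\]
\end{prop}

\begin{proof}
The left side of (\ref{D}) increases from $0$ to $\infty$ for $D_\ell\geq D_{\ell-1}$, so $D_\ell$ is well defined. With $u_\ell=D_\ell^\alpha/(A\rhoa)$, the claim reads $1/m_r(\ell)\sim1+q_ru_\ell$. For $\ell=1$ it is Corollary~\ref{PEROBJ}.

Assume the claim for $\ell-1$. Put $u=u_{\ell-1}$, which tends to infinity, and $w_r=q_rm_r(\ell-1)$, so that $w_r\sim q_r/(1+q_ru)$ uniformly in $r$. Apply (\ref{key}) and (\ref{perobj}) to the distribution $w_r/\sum_jw_j$. Dividing its parameters $\tau_{C_\ell-1}$ and $\tau_{C_\ell}$ by $\sum_jw_j$, we obtain $t_-,t_+>0$ such that
\begin{equation}
\frac1{m_r(\ell-1)}+q_rt_-\leq\frac1{m_r(\ell)}\leq\frac1{m_r(\ell-1)}+q_rt_+,
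\label{step}
\end{equation}
and such that $\sum_rw_rt/(1+w_rt)$ is within $1$ of $C_\ell$ for $t=t_\pm$.

Multiplying $x>0$ by a factor in $[1/\lambda,\lambda]$ multiplies $x/(1+x)$ by a factor in the same interval. For $t=t_\pm$, the estimate of $w_r$ and (\ref{integral}) therefore give
\[
C_\ell\sim\sum_{r\geq1}\frac{q_rt}{1+q_r(u+t)}
=\frac{t\,g(u+t)}{u+t}
\sim\varphi(t),
\]
where $\varphi(t)=(A\rhoa)^{1/\alpha}\,t\,(u+t)^{1/\alpha-1}$. Equation (\ref{D}) says that $\varphi(u_\ell-u)=C_\ell$. Since $\mathrm{d}\log\varphi/\mathrm{d}\log t\geq1/\alpha$ for all $u,t>0$, it follows that $t_\pm\sim u_\ell-u$. Both bounds in (\ref{step}) are then equivalent to $1+q_ru_\ell$, uniformly in $r$.
\end{proof}

\begin{remark}
Proposition 5.1 of \cite{Gallo} states this estimate with $\sum_{j\leq\ell}C_j^\alpha$ in place of $D_\ell^\alpha$. Since $C_\ell\leq D_\ell\leq C_\ell+D_{\ell-1}$, the two are equivalent when all ratios $C_j/C_{j-1}$ tend to infinity. They can differ for comparable sizes: if $\alpha=2$ and $C_1=C_2=C$, then $D_2^2=\frac{3+\sqrt5}{2}\,C^2$ instead of $2C^2$. The derivation in \cite{Gallo} uses only the tail of the input distribution at the second cache. That is valid for a fixed distribution, but this one changes with $C_1$.
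\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For IRM requests with positive popularities, the miss probability of a RND cache satisfies
\[
C\leq g\!\left(\frac{C+1}{M(C)}\right)\leq C+1,
\]
as one sees by comparing two caches whose sizes differ by one. For Zipf popularity with $\alpha>1$, an integral comparison turns this inequality into the asymptotic formula of Gallo et al., with explicit bounds for every cache size. For other popularity distributions, bounds on $M(C)$ follow in the same way from real-variable estimates of the single increasing function $g$.

\end{document}
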